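# The Minimax Rate for Learning the Link of a Nonlinear Factor Model from Incomplete and Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the unknown monotone link of a nonlinear factor model can be learned from $M$ noisy entries of a matrix with $n$ rows and a comparable number of columns. Each latent factor is seen about $d=M/n$ times, so it cannot be estimated to better than $d^{-1/2}$. We show that the link can be learned far more accurately. For links of smoothness $s\ge2$ and $d$ at least polylogarithmic, the minimax squared error is
$$M^{-2s/(2s+1)}+(d\log n)^{-s}.$$
This holds up to constants outside a narrow transition range of $d$, and up to logarithms inside it. The first term is the rate with observed factors, and the second is a resolution limit. For analytic links, including those in a Gaussian RKHS, $n\,\mathrm{polylog}(n)$ entries give squared error $\mathrm{polylog}(n)/M$ and root-$M$ confidence intervals. The estimators run in polynomial time and need no initial guess.

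## 1. Introduction

Factor models describe a large panel through a few latent coordinates for each row and column. Many responses, such as ratings and binary choices, depend on these coordinates through a nonlinear scale that the analyst does not know. This leads to the model
$$y_{it}=\phi(b_i^\top f_t)+\text{noise},\qquad b_i,f_t\in\mathbb R^r,$$
in which the loadings $b_i$, the factors $f_t$ and the increasing link $\phi$ are all unknown, and most entries are missing.

Chao, Gökhan, Etesami and Habibnia (2026) proposed to learn all three by block coordinate descent, with $\phi$ in a reproducing kernel Hilbert space (RKHS). Their error bounds involve a *bias radius*, the distance from the true link to the link fitted at the current factors, for which they give no rate. How well the link can be learned is therefore the question that their analysis leaves open.

All $M$ observations carry information about the link. However, each has a regressor $b_i^\top f_t$ that is known only to accuracy $d^{-1/2}$. Errors in regressors do not average out, and a second-order expansion suggests a bias of order $1/d$ for a plug-in fit. This is the incidental parameter problem of Neyman and Scott (1948), here for an infinite-dimensional target. When $d$ is polylogarithmic, such a bias decays only like a power of $\log n$.

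We show that this bias can be removed, and we identify the obstruction that remains. Features of the link coarser than $\sqrt{\log n/d}$ can be learned at the same rate as with observed factors. Features down to the scale $1/\sqrt{d\log n}$ can still be recovered, although this is finer than the accuracy of any single regressor. Below that scale there are pairs of links that no test can distinguish.

## 2. Related Work

**Nonlinear Factor Models.** The model goes back to Kruskal and Shepard (1974). Ganti, Balzano and Willett (2015) bound the prediction error of one step of an alternating method. Chen, Fernández-Val and Weidner (2021) and Huang and Gu (2026) develop inference when the link is known. Feng (2023) estimates general nonlinear factor structures by local principal components. Mugnier and Wang (2024) prove identification and consistency with a nonparametric link in a related two-way panel model. We know of no earlier minimax rate for the link.

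**Incidental Parameters.** Bonhomme, Jochmans and Weidner (2024) construct estimating equations that are orthogonal to any fixed order. They assume a known likelihood and nuisance parameters grouped in blocks of bounded dimension. Beyhum, Dhaene, Pakel and Weidner (2026) obtain an infinite-order correction for average effects in panels. In our setting the noise law is unknown, the target is a function, and all the factors are coupled.

**Functional Estimation & Deconvolution.** We estimate Taylor polynomials without bias from independent subsamples. This device is due to earlier work; see Robins et al. (2008) and especially Koltchinskii and Li (2023). Gaining a logarithm through polynomials of degree $c\log n$ is an idea of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), used locally by Han, Jiao and Weissman (2018). The scale $1/\sqrt{d\log n}$ also appears in learning a population of binomial parameters (Vinayak et al., 2019). Regression with a known law of measurement error is treated by Fan and Truong (1993).

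**Our Contributions.** We obtain the minimax rate for Hölder links (Theorem 2), and a nearly parametric rate with valid inference for analytic links (Theorem 3). The proofs have three main ingredients.

1. A rigidity inequality shows that no perturbation of the link, other than a rescaling, can be imitated by moving the factors.
2. The map from parameters to means has a holomorphic left inverse, controlled in both the maximum norm and the mean absolute norm. The first bound lets us remove bias to order $\log n$. The second shows that each observation still has influence of order $1/M$.
3. For the lower bound, we use links that oscillate in $\log|x|$. Slightly stretching one loading then reverses the oscillation in its whole row.

## 3. Model & Algorithm

### 3.1 The Data Generation Process

Fix known constants $r\ge2$, $a>1$, $s\ge2$ and $0<\xi<1<\Xi$, and a constant $R$ that is large in terms of $r,a,s$. Write $X_{it}=b_i^\top f_t$ and $W_{it}=\phi(X_{it})$. We observe
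$$(i_j,t_j,y_j),\qquad y_j=W_{i_jt_j}+\varepsilon_j,\qquad j\in[M].$$

**Assumption 1.** We have $n/R\le T\le n$. The vectors $b_1,\dots,b_n\sim P$ and $f_1,\dots,f_T\sim Q$ are independent. The unknown laws $P,Q$ have densities that are at most $R$, vanish outside the ball of radius $R$, and are at least $1/R$ on the ball of radius $a$. Both balls are centred at the origin.

**Assumption 2.** Given the factors, the triples $(i_j,t_j,\varepsilon_j)$ are i.i.d. and $(i_j,t_j)$ is uniform on $[n]\times[T]$. Given also $(i_j,t_j)$, the noise has mean zero and $\mathbb E e^{\varepsilon_j^2/R^2}\le2$.

The noise law is unknown and may depend on the entry, so binary responses and ratings are covered. Throughout, $d=M/n$ satisfies $\log^\nu n\le d\le T$ for a sufficiently large constant $\nu$, and $n$ is large.

### 3.2 Problem Setting

The pairs $(\phi,X)$ and $(\phi(\cdot/c),cX)$ generate the same data. We fix the scale through the linear functional
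$$N(g)=\int_0^1\big(g(x)-g(-x)\big)\,dx .$$
Let $\mathcal F$ be the set of links on $\mathbb R$ such that $N(\phi)=1$, $|\phi(0)|\le R$, $\xi\le\phi'\le\Xi$, and $\phi'$ is $R$-Lipschitz. A link given only on the range of the index can be extended affinely. We consider two subclasses.

- $\mathcal F_s$ consists of the links with Hölder-$s$ norm at most $R$ on $[-a^2,a^2]$.
- $\mathcal F_\infty$ consists of the links with $|\phi^{(j)}|\le R^{j+1}j!$ on $[-a^2,a^2]$ for all $j$. A bounded Gaussian RKHS norm implies derivative bounds of this form.

The minimax risk is
$$\mathcal R_s=\inf_{\hat\phi}\ \sup\ \mathbb E\int_{-1}^1(\hat\phi-\phi)^2,$$
where the supremum is over $\phi\in\mathcal F_s$ and all laws allowed by Assumptions 1 and 2.

**Notation.** The constants $c,C$ depend only on the fixed parameters. When a polynomial degree $\ell\ge1$ is in use, $\Lambda$ denotes a quantity of the form $C\ell^C$. All three may change from line to line. We put $m=\lceil\log_2n\rceil$ and $I=[-a,a]$. Let $\alpha=\alpha_{h,\ell}(\phi)$ be the largest error of best uniform approximation of $\phi$ by polynomials of degree $\ell$, over intervals of length $3h$ in $[-a^2,a^2]$. For $\phi\in\mathcal F$ we always have $\alpha\le Ch^2$.

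### 3.3 The Local Model

**Definition 1.** A triple $(b^0,f^0,\phi^0)$ is a *$\tau$-pilot* if there is a matrix $A$ with $\|A\|,\|A^{-1}\|\le2C_0$ such that
$$\max_i|b_i^0-Ab_i|\le\tau,\qquad\max_t|f_t^0-A^{-\top}f_t|\le\tau,\qquad\sup_I|\phi^0-\phi|\le\tau .$$
The constant $C_0$ is fixed in Appendix B.5.

**Cells.** Given a pilot, let $x^0_{it}=(b^0_i)^\top f^0_t$, so that $|x^0_{it}-X_{it}|\le C_1\tau$. Split $I$ into bins $I_k$ of equal width $h$, rounding $h$ up if necessary. The cell $E_k$ is the set of triples $(i,t,k)$ with $x^0_{it}$ within $C_1\tau$ of $I_k$. Let $E=\bigcup_kE_k$. Thus $X_{it}\in I_k$ implies $(i,t,k)\in E$.

We call $(h,\ell)$ *admissible* if
$$\ell\le\log^2n,\qquad\max(\Lambda_*\tau,\,n^{-2/5})\le h\le1/\Lambda_*,\qquad\Lambda_*=C_*\ell^{C_*}.$$
Here $C_*$ is chosen large relative to the constants in Lemmas 1–3, which do not depend on it. In particular $C_1\tau\le h/4$, so each pair $(i,t)$ occurs in at most two cells.

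Arrays on $E$ have norms $\|Y\|_q^q=(nT)^{-1}\sum_E|Y_{itk}|^q$. Matrices are normed in the same way, and are viewed as arrays by ignoring $k$.

**Parameters.** Let $\mathcal S_\ell$ be the space of families $g=(g_k)$ of polynomials of degree at most $\ell$. We identify $g$ with the function equal to $g_k$ on $I_k$. Let $\mathcal W=\mathcal S_\ell\times(\mathbb R^r)^n\times(\mathbb R^r)^T$, with
$$\|(g,u,v)\|_q^q=\int_I|g|^q+\frac1n\sum_i|u_i|^q+\frac1T\sum_t|v_t|^q .$$
For $q=\infty$ we use maxima, and adjoints refer to $q=2$. The symmetries of the model are removed by the subspace
$$\mathcal W_0=\Big\{(g,u,v):N(g)=0,\ \sum_iu_i(b_i^0)^\top=0\Big\}.$$

Let $p^0_k$ be the chord of $\phi^0$ over a subinterval of $I$ that contains $I_k$ and has length $\max(h,\sqrt\tau)$. Add a common multiple of $x$ to these chords so that $N(p^0)=1$, and let $\beta_k$ be the resulting slopes. Within distance $h$ of $I_k$,
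$$|p_k^0-\phi|\le C(\tau+h^2),\qquad|\beta_k-\phi'|\le C\sqrt h. \tag{1}$$

**The Mean Map.** Put $w^0=(p^0,b^0,f^0)$ and $\mu(p,b,f)_{itk}=p_k(b_i^\top f_t)$. The cells are frozen, so $\mu$ is a polynomial map. Its derivative at $w^0$ is
$$J(g,u,v)_{itk}=g_k(x^0_{it})+\beta_k\big(u_i^\top f_t^0+(b_i^0)^\top v_t\big).$$
Define
$$LY=\arg\min_{w\in\mathcal W_0}\|Y-Jw\|_2,\qquad G(w)=L\big(\mu(w^0+w)-\mu(w^0)\big),$$
and let $\Psi$ be the local inverse of $G$ on $\mathcal W_0$.

Observation $j$ defines an array $O_j$, equal to $nT(y_j-\mu(w^0)_{itk})$ where $(i,t)=(i_j,t_j)$ and zero elsewhere. For observations not used to build the pilot, the vectors $\zeta_j=LO_j$ are conditionally i.i.d. with mean
$$\bar z=L(W-\mu(w^0)).$$
We will see that $w^0+\Psi(\bar z)$ equals the true parameter up to approximation error. The task is therefore to estimate a nonlinear function of a mean.

### 3.4 Algorithm

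Let $F(z)=F(0)+\sum_{k\ge1}F_k(z,\dots,z)$ be holomorphic near $0$, with $F_k$ symmetric and $k$-linear. For each $k\le m$, split a sample of $M'$ vectors $\zeta_j$ into $k$ blocks of size $\lfloor M'/k\rfloor$, with means $z^{k,1},\dots,z^{k,k}$. Define
$$\widehat F=F(0)+\sum_{k=1}^mF_k(z^{k,1},\dots,z^{k,k}). \tag{2}$$

**Algorithm 1.** Split the data into four parts of size $M'=\lfloor M/4\rfloor$.

1. From part 1, compute a pilot of small constant accuracy (Appendix B.5).
2. From part 2, refine it by steps $w^0\leftarrow w^0+\mathrm{mean}(\zeta_j)$ on fresh batches, with shrinking bins (Appendix B.5).
3. From part 3, compute $w^0+\widehat\Psi$. Let $\hat p$ be its link component.
4. For Theorem 2(iii) only, use parts 3 and 4 to refit the link with degree of order $\log n$ (Appendix B.7).

The output $\hat\phi$ is the last link estimate, projected onto a fixed ball of $L^2(I)$ that contains $\mathcal F$ in its interior.

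For fixed parameters this takes polynomially many arithmetic operations. The map $G-\mathrm{Id}$ is polynomial with no constant or linear term. Hence iterating $w\leftarrow tz-(G-\mathrm{Id})(w)$ modulo $t^{k+1}$ gives the first $k$ Taylor coefficients of $t\mapsto\Psi(tz)$. The polarization identity (4) below then gives each term of (2) from $2^k\le2n$ such evaluations.

## 4. Theoretical Results

### 4.1 Local Properties

Lemmas 1–3 hold on an event $\mathcal G$ of probability at least $1-n^{-3}$ that concerns only the factors (Appendix A). The first is the rigidity inequality.

**Lemma 1.** *Let $h\ge n^{-2/5}$ and $\ell\le\log^2n$. For all $(g,u,v)\in\mathcal W$,*
$$\min_{\gamma\in\mathbb R}\int_I(g(x)-\gamma x)^2dx\le\frac C{nT}\sum_{X_{it}\in I}\big(g(X_{it})+u_i^\top f_t+b_i^\top v_t\big)^2 .$$

The proof is in Appendix B.1. The restriction $r\ge2$ matters here: for scalars, $g(x)=x\log|x|$ satisfies $g(bf)=g(b)f+bg(f)$.

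In the next two lemmas, a $\tau$-pilot and an admissible pair $(h,\ell)$ are given.

**Lemma 2.** *Let $\ell'\le\log^2n$, and let $x$ be a real matrix with $\|x-X\|_\infty\le h/(C\ell'^C)$. For every $(g,u,v)$ with $g\in\mathcal S_{\ell'}$ that satisfies the constraints of $\mathcal W_0$,*
$$\big\|\big(g_k(x_{it})\big)_{itk}+J(0,u,v)\big\|_2\ge c\|(g,u,v)\|_2 .$$
*The constant $c$ does not depend on the degrees. In particular, $\|Jw\|_2\ge c\|w\|_2$ on $\mathcal W_0$.*

The proof is in Appendix B.2. Let $\mathcal P$ be the orthogonal projection of $\mathbb R^E$ onto the complement of $\{J(0,u,v)\}$.

**Lemma 3.** *The following hold for $q\in\{1,\infty\}$.*

*(a) $\|L\|_{q\to q}\le\Lambda$ and $\|\mathcal P\|_{q\to q}\le\Lambda$.*

*(b) For some $\rho=h/\Lambda$, the map $\Psi$ is holomorphic on the complex ball $\|z\|_\infty<\rho$. There $\|\Psi\|_\infty\le2\rho$ and $\|D\Psi\|_{q\to q}\le2$.*

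*(c) There is $w^\circ=(p^\circ,b^\circ,f^\circ)$ with $b^\circ_i=A'Ab_i$, $f^\circ_t=(A'A)^{-\top}f_t$ and $A'=\mathrm{Id}+O(\tau)$, such that $|p_k^\circ-\phi|\le C\alpha$ within distance $h$ of $I_k$, and*
$$\|\bar z\|_\infty\le\Lambda(\tau+h^2),\qquad\|w^0+\bar z-w^\circ\|_\infty\le\Lambda(\tau^2/h+h^2),$$
$$\|w^0+\Psi(\bar z)-w^\circ\|_\infty\le\Lambda\alpha .$$

*(d) $\|\zeta_j\|_1\le\Lambda(1+|y_j|)$. For a batch of size $M''\ge n\log n$ and any fixed $\epsilon_j\in\{-1,0,1\}$,*
$$\Big(\mathbb E\Big\|\frac1{M''}\sum_j\epsilon_j(\zeta_j-\bar z)\Big\|_\infty^{2m}\Big)^{1/2m}\le\Lambda\sqrt{\frac{n\log n}{M''}}. \tag{3}$$

The proof is in Appendix B.3. Next we analyze the estimator (2).

**Lemma 4.** *Let $F$ be holomorphic on $\|z\|_\infty<\rho$, with values in a finite-dimensional normed space. Suppose that $\|\bar z\|_\infty$ and the left side of (3), for $M''=M'$, are at most $\theta\rho$ with $\theta\le1/30$. Then*
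$$\mathbb E\|\widehat F\|^2\le4\sup\|F\|^2,\qquad\|\mathbb E\widehat F-F(\bar z)\|\le n^{-4}\sup\|F\| .$$
*Suppose also that $|DF(z)z'|\le\Omega\|z'\|_1$ on the ball, for a Hilbert seminorm $|\cdot|$. Then the $k$-th term $Z_k$ of (2) satisfies*
$$\big(\mathbb E|Z_k-\mathbb EZ_k|^2\big)^{1/2}\le\sqrt{2k}\,(14\theta)^{k-1}\,\Omega\,\big(\mathbb E\|\zeta_1\|_1^2/M'\big)^{1/2}.$$

The proof is in Appendix B.4.

**Proposition 1.** *With probability $1-O(n^{-2})$, the event $\mathcal G$ holds and steps 1–2 of Algorithm 1 return a $\tau_*$-pilot, where $\tau_*=C\sqrt{\log n/d}$.*

The proof is in Appendix B.5.

### 4.2 Rates for the Link

**Theorem 1.** *For every $\phi\in\mathcal F$ and every $(h,\ell)$ admissible for $\tau=\tau_*$, steps 1–3 of Algorithm 1 give*
$$\mathbb E\int_I(\hat\phi-\phi)^2\le\Lambda\Big(\alpha_{h,\ell}(\phi)^2+\frac1{hM}\Big).$$

The proof is in Appendix B.6. This is the usual bias–variance bound for piecewise polynomial regression with observed regressors. The accuracy of the factors enters only through the smallest admissible bandwidth.

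**Theorem 2.** *Let $s\ge2$ and $d_*=n^{2/(2s-1)}$.*

*(i) For all $\log^\nu n\le d\le T$,*
$$c\Big(M^{-\frac{2s}{2s+1}}+(d\log n)^{-s}\Big)\le\mathcal R_s\le C\Big(M^{-\frac{2s}{2s+1}}+\Big(\frac{\log n}d\Big)^s\Big).$$

*(ii) If $d\ge d_*\log^2n$, then $\mathcal R_s\asymp M^{-2s/(2s+1)}$.*

*(iii) If $d\le d_*n^{-\eta}$ for a fixed $\eta>0$, then $\mathcal R_s\asymp(d\log n)^{-s}$, with constants depending also on $\eta$.*

*Algorithm 1 attains all the upper bounds. The lower bound holds for standard Gaussian noise, even if $P$, $Q$, every $f_t$ and every direction $b_i/|b_i|$ are known.*

The upper bounds are proved in Appendices B.6 and B.7, and the lower bound in Appendix B.8. For example, a link with three derivatives can be learned at the observed-factor rate from $n^{7/5}\log^2n$ entries, and the exponent $7/5$ cannot be lowered.

### 4.3 Analytic Links

**Theorem 3.** *Let $\phi\in\mathcal F_\infty$, and run steps 1–3 with $\ell=m$ and $h\asymp\log^{-\nu/4}n$. Then*
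$$\mathbb E\int_I(\hat\phi-\phi)^2\le\frac{\log^\nu n}M .$$
*Suppose also that the conditional noise variance is bounded below. Let $\chi$ be a fixed bounded function on $[-1,1]$ that is not almost everywhere a multiple of $\operatorname{sgn}$. Let $\hat\sigma^2$ be the sample variance, over part 3, of the integrals of $\chi$ against the link components of the $\zeta_j$. Then $\hat\sigma\asymp1$ with probability tending to one, and*
$$\frac{\sqrt{M'}}{\hat\sigma}\int_{-1}^1\chi\,(\hat\phi-\phi)\ \Longrightarrow\ \mathcal N(0,1).$$

The proof is in Appendix B.9. The excluded functionals are those fixed by the normalization. At $M=n\log^\nu n$, the factors can be estimated only at a logarithmic rate, while the link is estimated at rate $n^{-1/2}$.

## 5. Conclusion

We found the minimax rate for the link of a nonlinear factor model. Unobserved factors impose a resolution limit of order $1/\sqrt{d\log n}$. They do not affect the rate for links that are smooth enough at this scale.

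The analysis has several limits. A logarithmic gap remains for $d=d_*n^{o(1)}$ below $d_*\log^2n$. We assume a fixed rank, random factors with densities and known smoothness, and we measure the error on a central window. The running time is polynomial but large, and we report no experiments. Our results concern Algorithm 1, and do not bound the error of the descent method of Chao et al. (2026).

## References

- Beyhum, J., Dhaene, G., Pakel, C., Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
- Bonhomme, S., Jochmans, K., Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chao, Y., Gökhan, R., Etesami, J., Habibnia, A. (2026). Learning nonlinear factor models with unknown monotone links from incomplete and noisy data. arXiv:2605.26271.
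- Chen, M., Fernández-Val, I., Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Econometrics* 220.
- DeVore, R. A., Lorentz, G. G. (1993). *Constructive Approximation.* Springer.
- Fan, J., Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.
- Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.
- Ganti, R., Balzano, L., Willett, R. (2015). Matrix completion under monotonic single index models. *NeurIPS.*
- Han, Y., Jiao, J., Weissman, T. (2018). Local moment matching. *COLT.*
- Huang, C., Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
- Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Kruskal, J. B., Shepard, R. N. (1974). A nonmetric variety of linear factor analysis. *Psychometrika* 39.
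- Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Mugnier, M., Wang, A. (2024). Fixed effects nonlinear panel models with heterogeneous slopes: identification and consistency. Warwick Economics Research Paper 1531.
- Neyman, J., Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Vinayak, R. K., Kong, W., Valiant, G., Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML.*

# Appendix

## A. Helper Lemmas

### A.1 Polynomials

Let $q$ be a polynomial of degree at most $\ell$, and write $|q|_k=\sup_{I_k}|q|$. We use the following classical facts (DeVore and Lorentz, 1993). The first two follow from Markov's inequality $|q'|_k\le2\ell^2h^{-1}|q|_k$, and the third is Bernstein's growth estimate.

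- **(P1)** $|q|_k^j\le\Lambda h^{-1}\int_{I_k}|q|^j$ for $j=1,2$. Hence $\|g\|_2\le\Lambda h^{-1/2}\|g\|_1$ on $\mathcal S_\ell$.
- **(P2)** At complex points within $h/\ell^2$ of $I_k$, we have $|q|\le C|q|_k$ and $|q'|\le\Lambda h^{-1}|q|_k$.
- **(P3)** At complex points within $2h$ of $I_k$, we have $|q|+h|q'|\le e^{C\ell}|q|_k$.

By (P1), the orthogonal projection onto $\mathcal S_\ell$ has norm at most $\Lambda$ on $L^1$ and on $L^\infty$. So $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual on $\mathcal W$ up to a factor $\Lambda$. We also use Jackson's theorem: $\alpha_{h,\ell}(\phi)\le C(h/\ell)^s$ for $\phi\in\mathcal F_s$ and $\ell\ge s$.

### A.2 Concentration Results

For vectors $b_0,\dots,b_r$, let $\lambda_0,\dots,\lambda_r$ be their signed $r\times r$ minors, so that $\sum_l\lambda_lb_l=0$. Define $\lambda'_l$ from $f_0,\dots,f_r$ in the same way. Put
$$S(g)=\sum_{l,l'}\lambda_l\lambda'_{l'}\,g(b_l^\top f_{l'})$$
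if all the products $b_l^\top f_{l'}$ lie in $I$, and $S(g)=0$ otherwise. For independent vectors drawn from $P$ and $Q$, let
$$\mathcal D(g)=\mathbb E\,S(g)^2,\qquad\mathcal E(\psi)=\mathbb E\,\big|\det[\psi(b_l^\top f_{l'})]_{0\le l,l'\le r}\big| .$$
Let $\hat{\mathcal D},\hat{\mathcal E}$ be the corresponding averages over tuples of distinct rows and distinct columns of the sample. Let $\mathcal D_0,\mathcal E_0$ be the versions for the uniform law on the ball of radius $a$. Assumption 1 gives $\mathcal D\ge c\mathcal D_0$ and $\mathcal E\ge c\mathcal E_0$.

**Lemma 5.** *Let $\Delta=C\sqrt{\log n/n}$. The following event $\mathcal G$ has probability at least $1-n^{-3}$.*

- **(G1)** *The empirical laws of the $b_i$ and the $f_t$ are within $\Delta$ of $P$ and $Q$ on all balls and slabs.*
- **(G2)** *$|\hat{\mathcal D}(g)-\mathcal D(g)|\le n^{-1/11}\|g\|_2^2$ for all $h\ge n^{-2/5}$, $\ell\le\log^2n$ and $g\in\mathcal S_\ell$.*
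- **(G3)** *$|\hat{\mathcal E}(\psi)-\mathcal E(\psi)|\le n^{-1/4}$ for all $\psi=\phi_1^{-1}\circ\phi_2$ with $\phi_1,\phi_2\in\mathcal F$.*

*Proof.* (G1) is the Vapnik–Chervonenkis inequality.

For (G2), write $\hat{\mathcal D}$ as a matrix in an orthonormal basis of $\mathcal S_\ell$. By (P1), changing one latent vector changes this matrix by at most $\Lambda/(hn)$ in Frobenius norm. The Efron–Stein and bounded differences inequalities bound its deviation by $\Lambda\Delta/h\le n^{-1/11}$, with probability at least $1-n^{-5}$. Now take a union bound over the at most $n$ choices of $(h,\ell)$.

For (G3), the functions $\psi$ are uniformly bounded and Lipschitz on $[-R^2,R^2]$. They therefore have a $\delta$-net of size $e^{C/\delta}$. Apply bounded differences on this net with $\delta=n^{-1/3}$. ∎

For fixed $b$, the density of $b^\top f$ is at most $C/|b|$. Since $r\ge2$, its unconditional density is bounded. That density is also bounded below on $I$, as one sees by restricting to $\sqrt a\le|b|\le a$. By (G1), the empirical distribution function of the $X_{it}$ is within $2\Delta$ of the true one. For $h\ge n^{-2/5}$ and $\ell\le\log^2n$ we obtain the following facts, and their analogues for columns.

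- **(D1)** A ball of fixed radius about the origin contains a fixed proportion of the $b_i$. Over any set containing a fixed proportion of the rows, $n^{-1}\sum b_ib_i^\top\succeq c\,\mathrm{Id}$, because thin slabs have small mass.
- **(D2)** $|E_k|\le ChnT$, and row $i$ has at most $ChT/\max(|b_i|,h)$ entries in $E_k$.
- **(D3)** $(nT)^{-1}\sum_{X_{it}\in I_k}q(X_{it})^2\asymp\int_{I_k}q^2$, with constants independent of $\ell$. Indeed, integration by parts bounds the sampling error by $\Lambda\Delta|q|_k^2$, and (P1) applies.
- **(D4)** $n^{-1}\sum_{|b_i|\le\delta}1/\max(|b_i|,h)\le C(\delta+\Delta/h)$ for $\delta\le1$.

## B. Proofs

### B.1 Proof of Lemma 1

We first show that for all $g\in L^2(I)$,
$$\mathcal D_0(g)\ge c\min_\gamma\|g-\gamma x\|_2^2 .$$

Draw $b_0,f_0$ uniformly from the annulus $1/2\le|\cdot|\le a$. For $l\ge1$, draw $b_l,f_l$ uniformly from a small ball around $e_l/2$, where $e_l$ is the $l$-th coordinate vector. Then $|\lambda_0\lambda_0'|\ge c$, and every product other than $b_0^\top f_0$ lies in $I$. Each such product has a bounded density given $(b_0,f_0)$. Since $r\ge2$, the density of $b_0^\top f_0$ is bounded below on $I$. Hence, for $x\in I$,
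$$\mathbb E\big[S(g)/(\lambda_0\lambda_0')\mid b_0^\top f_0=x\big]=g(x)+\mathcal Kg(x),$$
where $\mathcal K$ has a bounded kernel and is therefore compact. Jensen's inequality gives $\|g+\mathcal Kg\|_2^2\le C\mathcal D_0(g)$. Also $\mathcal D_0(g)\le C\|g\|_2^2$.

If the claim failed, there would be unit vectors $g_j\perp x$ with $\mathcal D_0(g_j)\to0$. By compactness, a subsequence would converge to a unit vector $g\perp x$ with $\mathcal D_0(g)=0$. This $g=-\mathcal Kg$ is bounded.

Fix typical $b_l,f_l$, $l\ge1$, in the small balls. The ratios $\lambda_l/\lambda_0$ are linear in $b_0$, and likewise for $f_0$. So $S(g)=0$ says that
$$g(b^\top f)=u(b)^\top f+b^\top v(f)$$
for bounded functions $u,v$ and almost all $|b|,|f|<a$ with $b^\top f\in I$. Two derivatives in $b$ and two in $f$, taken as distributions, annihilate the right side.

Write superscripts for coordinates. The operator $\partial_{b^1}^2\partial_{f^2}^2$ gives $(f^1b^2)^2g^{(4)}(b^\top f)=0$, so $g$ is a cubic. The operators $\partial^j_{b^1}\partial^j_{f^1}$ at the origin, for $j=2,3$, give $g''(0)=g'''(0)=0$. Finally, $S(x)=0$, while $S(1)=(\sum\lambda_l)(\sum\lambda_l')$ does not vanish identically. So $g$ is linear, which is a contradiction.

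Now let $g\in\mathcal S_\ell$, with best coefficient $\gamma$. By (G2),
$$\hat{\mathcal D}(g)=\hat{\mathcal D}(g-\gamma x)\ge c\|g-\gamma x\|_2^2 .$$
Adding $u_i^\top f_t+b_i^\top v_t$ to the entries $g(X_{it})$ does not change $S(g)$. The minors are bounded, so $\hat{\mathcal D}(g)$ is at most the right side of the lemma. ∎

### B.2 Proof of Lemma 2

Write $w=(g,u,v)$, $b_i'=Ab_i$, $f_t'=A^{-\top}f_t$ and $\tilde g_k=g_k/\beta_k$. By (1), $\beta_k\in[\xi/2,2\Xi]$. Define
$$e_{it}=1\{X_{it}\in I\}\big(\tilde g(X_{it})+u_i^\top f_t'+(b_i')^\top v_t\big),\qquad\delta=\|e\|_2 .$$
On the triples with $X_{it}\in I_k$, the array in the lemma differs from $\beta_ke_{it}$ by an array of norm at most
$$\big(C\ell'^C\|x-X\|_\infty/h+C\tau\big)\|w\|_2 .$$
This follows from (P1), (P2) and (D2). The coefficient is as small as we wish, so it suffices to show that $\|w\|_2\le C\delta$.

Lemma 1 gives $\|\tilde g-\gamma x\|_2\le C\delta$ for some $\gamma$. Since $N(g)=0$ and $N(\beta x)\ge\xi/2$, we get $|\gamma|\le C\delta$. Hence $\|g\|_2\le C\delta$. By (D3), the matrix $1\{X_{it}\in I\}(u_i^\top f_t'+(b_i')^\top v_t)$ then has norm at most $C\delta$.

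For columns with $|f_t|\le1/R$, the indicator equals one in every row. Multiply by $f_t'$, average over these columns, and use (D1). This gives $u_i=A_1b_i'+O(\delta)$ in mean square, for some matrix $A_1$. The constraint on $u$ now yields $A_1\,n^{-1}\sum_ib_i'(b_i^0)^\top=O(\delta)$. Thus $A_1=O(\delta)$, and $u=O(\delta)$ in mean square. The rows with $|b_i|\le1/R$, together with (D1), give the same bound for $v$. ∎

### B.3 Proof of Lemma 3

**(a)** By (P1), (P2) and (D2), the operator $J$ has norm at most $\Lambda$ for $q=1,2,\infty$. By duality, so does $J^*$.

Given $z\in\mathcal W$, let $w=(g,u,v)\in\mathcal W_0$ solve $J^*Jw-z\perp\mathcal W_0$. We claim that $\|w\|_\infty\le\Lambda\|z\|_\infty$. Lemma 2 gives $\|w\|_2\le C\|z\|_2$. The space $\mathcal W_0^\perp$ is spanned by the projection of $\operatorname{sgn}\cdot1_{[-1,1]}$ onto $\mathcal S_\ell$ and by the vectors $(0,(A_1b_i^0)_i,0)$. On this space $\|\cdot\|_\infty\le\Lambda\|\cdot\|_2$. Hence $z'=J^*Jw$ satisfies $\|z'\|_\infty\le\Lambda\|z\|_\infty$.

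In the equation for row $i$, the coefficient of $u_i$ is $T^{-1}\sum\beta_k^2f_t^0(f_t^0)^\top$, summed over that row's triples. These include all columns with $|f_t|\le1/R$, so the coefficient is $\succeq c\,\mathrm{Id}$. The same applies to columns. Therefore
$$\|(0,u,v)\|_\infty\le C\big(\|z'\|_\infty+\|g\|_\infty+\|w\|_2\big).$$

Next test the equation against $g_k$. By (D3), (P1) and (P2), we have $(nT)^{-1}\sum_{E_k}g_k(x^0_{it})^2\ge h|g_k|_k^2/\Lambda$. It follows that
$$|g_k|_k\le\Lambda\Big(\|z'\|_\infty+\frac1{hnT}\sum_{E_k}(|u_i|+|v_t|)\Big).$$
Apply (D2), and treat the rows and columns of norm at most $\delta$ by (D4). We obtain
$$\|g\|_\infty\le\Lambda\big(\|z'\|_\infty+\delta^{-1}\|w\|_2+(\delta+\Delta/h)\|(0,u,v)\|_\infty\big).$$
Choose $\delta=1/\Lambda'$ with $\Lambda'$ large enough to absorb the last term. This proves the claim.

The map $z\mapsto w$ is self-adjoint, so its $1\to1$ norm is also at most $\Lambda$. The operator $L$ is this map composed with $J^*$, which proves the bound on $L$. It also shows that $\|LY\|_\infty\le\Lambda\|J^*Y\|_\infty$.

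Deleting the link component gives the same bounds for least squares on $(u,v)$ alone. The constraint on $u$ does not change the range of $J(0,\cdot,\cdot)$, because $J$ vanishes at $(0,A_1b^0,-A_1^\top f^0)$. This proves the bound on $\mathcal P$.

**(b)** For complex $w=(g,u,v)$, put $x_{it}=(b_i^0+u_i)^\top(f_t^0+v_t)$. The derivative of $\mu$ at $w^0+w$ in the direction $(\tilde g,\tilde u,\tilde v)$ has entries
$$\tilde g_k(x_{it})+\big(\beta_k+g_k'(x_{it})\big)\big(\tilde u_i^\top(f_t^0+v_t)+(b_i^0+u_i)^\top\tilde v_t\big).$$
For $\|w\|_\infty\le ch/\ell^2$, the facts (P1), (P2) and (D2) give $\|D\mu(w^0+w)-J\|_{q\to q}\le\Lambda\|w\|_\infty/h$. Since $LJ=\mathrm{Id}$ on $\mathcal W_0$,
$$\|DG(w)-\mathrm{Id}\|_{q\to q}\le\Lambda\|w\|_\infty/h .$$
Choose $\rho=h/\Lambda$ so that this is at most $1/2$ for $\|w\|_\infty\le2\rho$. For $\|z\|_\infty<\rho$, the map $w\mapsto z+w-G(w)$ is then a contraction of that ball. Its fixed point $\Psi(z)$ is holomorphic in $z$, and $D\Psi=(DG)^{-1}$ has norm at most $2$.

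**(c)** Take
$$A'=\Big(\sum_ib_i^0(b_i^0)^\top\Big)\Big(\sum_iAb_i(b_i^0)^\top\Big)^{-1}.$$
Let $p_k^\circ$ be the best approximations of $\phi$ on the bins enlarged by $h$ on each side, corrected by a common multiple of $x$ so that $N(p^\circ)=1$. Then $w^\circ-w^0\in\mathcal W_0$, and by (1) its maximum norm is at most $C(\tau+h^2)$. Moreover,
$$\bar z=G(w^\circ-w^0)+L\big(W-\mu(w^\circ)\big),\qquad\|W-\mu(w^\circ)\|_\infty\le C\alpha .$$
The three inequalities follow from (a), the bound on $DG-\mathrm{Id}$, and the Lipschitz bound on $\Psi$. Admissibility ensures that all the arguments lie in the relevant balls.

**(d)** The first bound follows from $\|O_j\|_1\le C(1+|y_j|)$.

For the second, it suffices to bound the corresponding average of the centred $J^*O_j$. Expand its link component in the Legendre basis of each bin. Up to a factor $\Lambda$, the maximum norm is then the maximum of $O(n)$ scalar averages.

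In each average, the uncentred summand is at most $C(1+|y_j|)/p$ on an event of probability $O(p)$, and is zero elsewhere. Here $p=1/n$ for a row, $p=1/T$ for a column, and $p=h$ for a bin. Bernstein's inequality bounds each $L^{2m}$ norm by $C\sqrt{nm/M''}$. Taking the maximum costs a factor $(Cn)^{1/2m}\le C$. ∎

### B.4 Proof of Lemma 4

For independent uniform signs $\epsilon_l$, the polarization identity reads
$$F_k(z_1,\dots,z_k)=\frac{k^k}{k!}\,\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_k\,F_k(z_\epsilon,\dots,z_\epsilon)\Big],\qquad z_\epsilon=\frac1k\sum_l\epsilon_lz_l. \tag{4}$$
Cauchy's estimate gives $\|F_k(z,\dots,z)\|\le\sup\|F\|\,(\|z\|_\infty/\rho)^k$ for all $z$.

Take $z_l=z^{k,l}$. Then $z_\epsilon$ is a multiple of $\bar z$ with coefficient in $[-1,1]$, plus at most twice an average of the form (3). So the $L^{2m}$ norm of $\|z_\epsilon\|_\infty$ is at most $3\theta\rho$. Hence $\|Z_k\|$ has $L^2$ norm at most $(3e\theta)^k\sup\|F\|$, and summing over $k$ proves the first bound.

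The blocks are independent, so $\mathbb EZ_k=F_k(\bar z,\dots,\bar z)$. The bias is therefore at most $\sum_{k>m}\theta^k\sup\|F\|$, which proves the second bound.

For the last bound, telescope:
$$Z_k-\mathbb EZ_k=\frac1k\sum_{l=1}^k\mathcal A_l(z^{k,l}-\bar z),\qquad\mathcal A_l=kF_k(z^{k,1},\dots,z^{k,l-1},\,\cdot\,,\bar z,\dots,\bar z).$$
The operator $\mathcal A_l$ is the Taylor form of degree $k-1$ of $DF$, evaluated at the other $k-1$ arguments. Apply (4) and Cauchy's estimate to $DF$, with the operator norm from $\|\cdot\|_1$ to $|\cdot|$. The signed average now has $L^{2m}$ norm at most $5\theta\rho$. Hence $\mathbb E\|\mathcal A_l\|^2\le\Omega^2(5e\theta)^{2k-2}$.

Finally, $\mathcal A_l$ is independent of block $l$, which has at least $M'/(2k)$ elements. So
$$\mathbb E|\mathcal A_l(z^{k,l}-\bar z)|^2\le\frac{2k}{M'}\,\mathbb E\|\mathcal A_l\|^2\,\mathbb E\|\zeta_1\|_1^2 ,$$
and the triangle inequality completes the proof. ∎

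### B.5 Proof of Proposition 1

Split part 1 into three equal batches. For each batch, let $Y$ be the average of the matrices $nT\,y_je_{i_j}e_{t_j}^\top$, so that $\mathbb EY=W$. Let $\delta>0$ be a small constant. Each concentration bound below fails with probability $O(n^{-3})$.

**A rough fit.** Rounding the factors shows that $W$ is within $\delta$, entrywise, of a matrix $W'$ with at most $k=k(\delta)$ distinct rows and distinct columns. For the first batch, the matrix Bernstein inequality gives $\|Y-W\|_{\rm op}=o(\sqrt{nT})$.

Let $\hat W$ be a best rank-$k$ approximation of $Y$. Expanding $\|Y-\hat W\|_F^2\le\|Y-W'\|_F^2$ gives
$$\|\hat W-W'\|_F\le2\sqrt{2k}\,\|Y-W\|_{\rm op}+2\|W-W'\|_F .$$
So $\|\hat W-W\|_2\le C\delta$.

Cluster the rows of $\hat W$ around the best $k$ centres chosen among these rows. This at most doubles the optimal $k$-means cost. Do the same for the columns. The matrix $\bar W$ of block averages of $\hat W$ then satisfies $\|\bar W-W\|_2\le C\delta$.

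If every class is given the latent vector of a uniformly chosen member, the expected squared distance to $\bar W$ equals $\|W-\bar W\|_2^2$. So some configuration that is constant on the classes fits $\bar W$ to within $C\delta$. Search over finite nets for its $2k$ vectors and its link. This yields $\tilde\phi\in\mathcal F$ and $|\tilde b_i|,|\tilde f_t|\le R$ with
$$\|\tilde\phi(\tilde X)-W\|_2\le C\delta,\qquad\tilde X_{it}=\tilde b_i^\top\tilde f_t .$$

**Identification.** Let $\psi=\tilde\phi^{-1}\circ\phi$. Then $\|\tilde X-\psi(X)\|_2\le C\delta$. Since $\tilde X$ has rank at most $r$, we get $\hat{\mathcal E}(\psi)\le C\delta$. By (G3), $\mathcal E_0(\psi)\le C\delta$.

Suppose that $\mathcal E_0(\psi)=0$. Then the functions $f\mapsto\psi(b^\top f)$ on the ball of radius $a$, indexed by $|b|\le a$, span a space of dimension at most $r$. This space contains their derivatives in $b$ at $0$, which span the $r$-dimensional space of linear functions. Hence $\psi(x)=\gamma x$ on $[-a^2,a^2]$. The quantity $N(\tilde\phi(\gamma\,\cdot))$ is strictly increasing in $\gamma$, so $\gamma=1$.

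The set $\mathcal F$ is compact under locally uniform convergence. It follows that $\psi$ is within $\delta'$ of the identity on $[-a^2,a^2]$, where $\delta'\ge\delta$ and $\delta'\to0$ as $\delta\to0$. In particular, $|\tilde\phi-\phi|\le C\delta'$ there.

On the rows with $|b_i|\le1/R$, we now have $\tilde X=X+O(\delta')$ in mean square. Multiply by $b_i$, average over these rows, and use (D1). This gives $f_t=A^\top\tilde f_t+O(\delta')$ in mean square, with $\|A\|\le C_0$. The Gram matrix of the $f_t$ is bounded below and the $\tilde f_t$ are bounded, so also $\|A^{-1}\|\le C_0$. The constant $C_0$ does not depend on $\delta$.

**Uniform accuracy.** Let $\mathcal T=\{t:|\tilde f_t|\le1/(C_0R)\}$. By (D1), $T^{-1}\sum_{\mathcal T}\tilde f_t\tilde f_t^\top\succeq c\,\mathrm{Id}$ when $\delta$ is small. Using the second batch, define $b_i^0$ as the zero of
$$b\mapsto\frac1T\sum_{t\in\mathcal T}\big(\tilde\phi(b^\top\tilde f_t)-Y_{it}\big)\tilde f_t .$$
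This map is the gradient of a $c$-strongly convex function. At $b=Ab_i$, all arguments of $\tilde\phi$ lie in $[-1,1]$. By Bernstein's inequality, the value there is $O(\delta')$ for all $i$ simultaneously. So $\max_i|b_i^0-Ab_i|\le C\delta'$.

Repeat this for the columns, using $b^0$ and the third batch. Together with $\tilde\phi$, we obtain a pilot of any prescribed constant accuracy.

**Refinement.** Let $\tau_l=2^l\tau_*$, and start from the largest $\tau_l$ below a small constant $\bar\tau$. Given a $\tau_{l+1}$-pilot, take $\ell=1$ and $h\asymp\tau_{l+1}^{2/3}$. This pair is admissible.

Replace $w^0$ by $w^0+\mathrm{mean}(\zeta_j)$, using $\lfloor2^{-l-1}M'\rfloor\ge n\log n$ fresh observations from part 2. By Lemma 3(c), Lemma 3(d) and Markov's inequality, with probability $1-n^{-3}$ the new error is at most
$$C\tau_{l+1}^{4/3}+C2^{l/2}\sqrt{\log n/d}\le\tau_l .$$
The last inequality holds when $\bar\tau$ is small and the constant in $\tau_*$ is large. Each step multiplies $A$ by $\mathrm{Id}+O(\tau_{l+1})$. These changes are summable, so the bound $2C_0$ is preserved. After $O(\log n)$ steps we have a $\tau_*$-pilot. ∎

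### B.6 Proof of Theorem 1 and the Upper Bounds in Theorem 2(i)–(ii)

The output is bounded in $L^2(I)$, so the failure event of Proposition 1 contributes $O(n^{-2})=O(1/M)$. From now on we condition on the factors and on a successful pilot.

By Lemma 3(c)–(d), Lemma 4 applies with
$$\theta=\Lambda(\tau_*/h+h)\le1/30. \tag{5}$$
Take $F=\Psi$, and let $|\cdot|$ be the $L^2(I)$ norm of the link component. By Lemma 3(b) and (P1), we may take $\Omega=\Lambda h^{-1/2}$. Summing over $k$ and using Lemma 3(c) gives
$$\mathbb E\|\hat p-\mathbb E\hat p\|_2^2\le\frac\Lambda{hM},\qquad\|\mathbb E\hat p-\phi\|_2\le\Lambda\alpha+Cn^{-4}. \tag{6}$$
This proves Theorem 1.

For $\phi\in\mathcal F_s$, take $\ell=\lceil s\rceil$ and $h\asymp\max(\Lambda_*\tau_*,M^{-1/(2s+1)})$. This is admissible because $M\le n^2$ and $s\ge2$. We obtain the upper bound in Theorem 2(i). When $d\ge d_*\log^2n$, its first term dominates. ∎

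### B.7 Proof of the Upper Bound in Theorem 2(iii)

Condition as in Appendix B.6, and take $\ell=\lceil s\rceil$ and $h\asymp\sqrt{\log n/d}$, admissible. Let $\ell'=\lceil\kappa\log n\rceil$ for a small $\kappa>0$. Here $B$ denotes a quantity of the form $e^{C\ell'}$, with $C$ independent of $\kappa$.

The idea is to regress on the indices given by $\Psi(\bar z)$, which are accurate to order $h^s$. These indices are unknown, but the normal equations of the regression can be estimated by (2).

**The ideal regression.** Let $x(z)$ be the matrix of products of the factor components of $w^0+\Psi(z)$. Define $V(z):\mathcal S_{\ell'}\to\mathbb C^E$ by $(V(z)q)_{itk}=q_k(x(z)_{it})$. Its transpose $V(z)^*$ is taken without complex conjugation. Write $\bar x=x(\bar z)$, $\bar V=V(\bar z)$ and $H=\bar V^*\mathcal P\bar V$.

Lemma 3(c) gives $\|\bar x-X\|_\infty\le Ch^s$. As $\nu$ is large, Lemma 2 applies at degree $\ell'$ and gives
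$$\|\mathcal P\bar Vq\|_2\ge c\|q\|_2\quad\text{whenever }N(q)=0. \tag{7}$$

By Jackson's theorem, there is $q^\circ\in\mathcal S_{\ell'}$ with $N(q^\circ)=1$ and $|q^\circ_k-\phi|\le C\alpha'$ within distance $h$ of $I_k$, where
$$\alpha'=(h/\ell')^s\asymp(d\log n)^{-s/2}.$$
By (1),
$$(W-\bar Vq^\circ)_{itk}=\beta_k(X_{it}-\bar x_{it})+O(\alpha'+h^{s+1/2}).$$
The factors in $w^0+\Psi(\bar z)$ are within $Ch^s$ of those in $w^\circ$, and both are within $Ch$ of the pilot. So the first term on the right equals $J(0,u,v)+O(h^{s+1})$ for some $u,v$. Since $\sqrt h\le\ell'^{-s}$ for large $\nu$,
$$\|\mathcal P(W-\bar Vq^\circ)\|_2\le C\alpha'. \tag{8}$$

**Estimating the normal equations.** Apply (2), on part 3, to the operator-valued maps $V^*$ and $V^*\mathcal PV$. Call the results $\widehat{V^*}$ and $\hat H$. Let $Y=\mu(w^0)+\mathrm{mean}(O_j)$, computed from part 4, so that $\mathbb EY=W$.

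Define $\hat q\in\mathcal S_{\ell'}$ by the conditions $N(\hat q)=1$ and $\widehat{V^*}\mathcal PY-\hat H\hat q\perp\ker N$. If this system is singular, put $\hat q=0$.

On the complex ball, $x(z)_{it}$ is within $2h$ of $I_k$ for $(i,t,k)\in E$, and $\|Dx(z)z'\|_1\le C\|z'\|_1$. By (P1), (P3), (D2) and duality, $V$ and $V^*$ have norm at most $B$ for $q=1,\infty$. The same facts give
$$\|(DV[z'])q\|_1\le Bh^{-1}\|q\|_\infty\|z'\|_1,\qquad\|(DV[z'])^*Y'\|_1\le Bh^{-1}\|Y'\|_\infty\|z'\|_1 .$$
On each bin, $q^\circ_k$ is a constant plus $O(h)$. Therefore $\|W-Vq^\circ\|_\infty\le Bh$ and $\|(DV[z'])q^\circ\|_1\le B\|z'\|_1$. It follows that
$$F=V^*\mathcal P(W-Vq^\circ)\quad\text{satisfies}\quad\|DF\|_{1\to1}\le B .$$

By linearity of (2), $\widehat{V^*}\mathcal PY-\hat Hq^\circ=F(\bar z)+e$, where
$$e=\widehat F-F(\bar z)+\widehat{V^*}\mathcal P(Y-W).$$
Lemma 4 with $\Omega=Bh^{-1/2}$ controls $\widehat F-F(\bar z)$. Given part 3, the last term is an average of $M'$ independent centred vectors. Their $1$-norms are at most $C\|\widehat{V^*}\|_{1\to1}(1+|y_j|)$, and Lemma 4 gives $\mathbb E\|\widehat{V^*}\|_{1\to1}^2\le B$. Using (P1), we conclude that
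$$\mathbb E\|e\|_2^2\le B/(hM).$$

Next apply Lemma 4 to $V^*\mathcal PVq$ for each of the $O(\ell'/h)$ orthonormal Legendre functions $q$. Each satisfies $\|q\|_\infty\le Bh^{-1/2}$, so we may take $\Omega=Bh^{-2}$. Summing over the basis gives
$$\mathbb E\|\hat H-H\|_{2\to2}^2\le Bh^{-5}/M .$$

Choose $\kappa$ so small that all these $B$ are at most $n^{\eta/2}$. We have $h^{-1}\le\sqrt d$ and $d\le n^{2/(2s-1)-\eta}\le n^{2/3-\eta}$. Hence
$$\mathbb E\|e\|_2^2\le n^{-\eta}d^{-s},\qquad\mathbb E\|\hat H-H\|_{2\to2}^2\le n^{-\eta}.$$

**Conclusion.** With probability $1-O(n^{-\eta})$, the norm $\|\hat H-H\|_{2\to2}$ is below a small constant. On this event the system is nonsingular, by (7). Test it against $q=\hat q-q^\circ\in\ker N$ and use (8):
$$\|\mathcal P\bar Vq\|_2^2\le C\alpha'\|\mathcal P\bar Vq\|_2+\|e\|_2\|q\|_2+\|\hat H-H\|_{2\to2}\|q\|_2^2 .$$
By (7), it follows that $\|\hat q-\phi\|_2\le C(\alpha'+\|e\|_2)$.

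To control the remaining event, step 4 returns the projection of $\hat q$ onto the $L^2(I)$ ball of radius $C_2h^s$ around $\hat p$. By (6), we can choose $C_2$ so that $\|\mathbb E\hat p-\phi\|_2\le C_2h^s$. The error of the projection is then at most
$$\min\big(\|\hat q-\phi\|_2,\,2C_2h^s\big)+\|\hat p-\mathbb E\hat p\|_2 .$$
Its second moment is at most
$$C\big(\alpha'^2+n^{-\eta}d^{-s}+n^{-\eta}h^{2s}+1/(hM)\big)\le C(d\log n)^{-s}.$$
The failure event of Proposition 1 adds $O(n^{-2})$, which is smaller. ∎

### B.8 Proof of the Lower Bound in Theorem 2

Let the noise be $\mathcal N(0,1)$. Fix smooth cutoffs $\chi_0,\chi_1$ whose $j$-th derivatives are bounded by $C^{j+1}j!^2$. The function $\chi_0$ is a nonzero bump supported in $(-1,0)$. The function $\chi_1\ge0$ equals $1$ on $(-\infty,\log a]$ and vanishes beyond $\log2a$. Let $P=Q$ have density proportional to $\chi_1(\log|b|)$.

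All the links below are even perturbations of the identity, so they satisfy $N(\phi)=1$.

**The regression term.** Reveal all the factors. The Kullback–Leibler divergence between two links is then $\frac M2\mathbb E(\phi_1-\phi_2)^2(b^\top f)\le CM\int(\phi_1-\phi_2)^2$. Use the standard family of bumps of width $M^{-1/(2s+1)}$ (Tsybakov, 2009, Section 2.6), placed symmetrically in $1/2<|x|<1$. This gives $\mathcal R_s\ge cM^{-2s/(2s+1)}$.

**The resolution term.** Let $\omega=C_3\sqrt{dm}$ and $\delta=c\,\omega^{-s}$, and define
$$\phi_\pm(x)=x\pm\delta\,\chi_0(\log|x|)\sin(\omega\log|x|).$$
For small $c$, both links belong to $\mathcal F_s$, and their distance in $L^2[-1,1]$ is at least $c'\delta$. By Le Cam's lemma, it suffices to show that the two laws of the data are at total variation distance $o(1)$.

Reveal the $f_t$, the directions $b_i/|b_i|$ and the sampled indices. The rows are then independent. With probability $1-o(1)$, each row has at most $2d$ observations.

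In a given row, the only hidden variable is $\lambda=\log|b_i|$. Its density $\varpi(\lambda)\propto e^{r\lambda}\chi_1(\lambda)$ satisfies $\int|\varpi^{(j)}|\le C^{j+1}j!^2$. The indices of the row are $e^\lambda x_l$ for known numbers $|x_l|\le2a$. Define the vector $\mathfrak m(\lambda,\varphi)$ by
$$\mathfrak m_l(\lambda,\varphi)=e^\lambda x_l+\delta\,\chi_0(\lambda+\log|x_l|)\sin(\varphi+\omega\log|x_l|).$$
The mean of the row is $\mathfrak m(\lambda,\omega\lambda)$ under $\phi_+$ and $\mathfrak m(\lambda,\omega\lambda+\pi)$ under $\phi_-$.

Write $\mathcal N_{\mathfrak m}$ for the Gaussian density with mean $\mathfrak m$ and identity covariance, and set
$$U(\lambda,\varphi)=\varpi(\lambda)\big(\mathcal N_{\mathfrak m(\lambda,\varphi)}-\mathcal N_{\mathfrak m(\lambda,\varphi+\pi)}\big).$$
The difference of the two row densities is $\Sigma=\int U(\lambda,\omega\lambda)\,d\lambda$. Since $U(\lambda,\varphi+\pi)=-U(\lambda,\varphi)$, a change of variable gives
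$$\Sigma=(-1)^j\int U(\lambda+j\pi/\omega,\omega\lambda)\,d\lambda\qquad\text{for every integer }j.$$
Average these identities with weights $2^{-m}\binom mj$. The integrand becomes an $m$-th finite difference in the first argument, so
$$\|\Sigma\|_{L^1}\le\Big(\frac\pi{2\omega}\Big)^m\int\sup_\varphi\big\|\partial_\lambda^mU(\lambda,\varphi)\big\|_{L^1}\,d\lambda. \tag{9}$$

To bound the derivatives, fix $\varphi$ and $\lambda\le\log2a$. Replace $z\mapsto\mathfrak m(\lambda+z,\varphi)$ by its Taylor polynomial of degree $m$, which leaves the first $m$ derivatives at $0$ unchanged. In each coordinate, the $j$-th coefficient is at most $C^jj!$ for $j\ge1$.

Consider the circle $|z|=t$ with $t=c\sqrt{m/d}$. Since $d\ge m^3$, each coordinate moves by at most $Ct$ on this circle. The whole vector thus moves by at most $\sqrt m$, if $c$ is small. A Gaussian density with complex mean $v+iv'$ has $L^1$ norm $e^{|v'|^2/2}$. Cauchy's estimate therefore gives, for $j\le m$,
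$$\|\partial_\lambda^j\mathcal N_{\mathfrak m(\lambda,\varphi)}\|_{L^1}\le e^{m/2}j!\,t^{-j}\le e^{m/2}\big(C\sqrt{dm}\big)^j .$$
Also $\int|\varpi^{(j)}|\le C(Cm^2)^j\le C(C\sqrt{dm})^j$. By Leibniz's rule, the right side of (9) is at most $(C/C_3)^m$. This is at most $n^{-2}$ when $C_3$ is large.

Summing over the $n$ rows shows that the total variation distance is $o(1)$. Hence $\mathcal R_s\ge c\delta^2\asymp(d\log n)^{-s}$. ∎

### B.9 Proof of Theorem 3

For large $\nu$, the chosen pair $(h,\ell)$ is admissible. Taylor's theorem gives $\alpha\le R(CRh)^{m+1}\le n^{-4}$. The risk bound now follows from Theorem 1. The final projection is inactive with probability tending to one, so it suffices to study $\hat p$.

Condition on the factors and on a successful pilot. Apply Lemma 4 to $\Psi$ with the seminorm $|(g,u,v)|=|\int\chi g|$, for which $\Omega=2\|\chi\|_\infty$. By (5), the terms of order $k\ge2$ have total standard deviation at most $\Lambda\theta/\sqrt M$. This is $o(M^{-1/2})$ when $\nu$ is large. By (6), the bias is also $o(M^{-1/2})$.

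Since $D\Psi(0)=\mathrm{Id}$, we obtain
$$\int\chi(\hat p-\phi)=\frac1{M'}\sum_j(\Upsilon_j-\mathbb E\Upsilon_j)+o_{\mathbb P}(M^{-1/2}),$$
where $\Upsilon_j$ is the integral of $\chi$ against the link component of $\zeta_j$. Let $\tilde\chi\in\mathcal W$ represent this functional, so that $\Upsilon_j=\langle L^*\tilde\chi,O_j\rangle$. Lemma 3(d) gives $|\Upsilon_j|\le\Lambda(1+|y_j|)$. Lemma 2 gives $\|L\|_{2\to2}\le C$, and hence $\operatorname{Var}\Upsilon_j\le C$.

For a lower bound on the variance, let $\Theta_{it}=\sum_k(L^*\tilde\chi)_{itk}$, which is the coefficient of $y_j$ in $\Upsilon_j$ when $(i_j,t_j)=(i,t)$. As $\chi$ is not a multiple of $\operatorname{sgn}$, there is a fixed polynomial $g$ with $N(g)=0$ and $\int\chi g\ne0$. For large $n$ we have $(g,0,0)\in\mathcal W_0$. The identity $LJ=\mathrm{Id}$ then gives
$$\int\chi g=\frac1{nT}\sum_{i,t}\Theta_{it}\,g(x^0_{it}).$$
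By the Cauchy–Schwarz inequality, $\|\Theta\|_2\ge c$. The noise variance is bounded below, so $\operatorname{Var}\Upsilon_j\ge c$.

The third and fourth moments of $\Upsilon_j$ are polylogarithmic in $n$. Lyapunov's central limit theorem therefore applies, and $\hat\sigma^2/\operatorname{Var}\Upsilon_j\to1$ in probability. ∎
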